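# Robust Mechanisms With Few Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer sells a common-value good to $I$ risk-neutral buyers. She knows the prior of the value, which has finite support in $[0,1]$, and evaluates a mechanism by its lowest revenue across information structures and equilibria. Buyers move simultaneously, and each can opt out or send one of $k$ other messages. We prove that the best revenue guarantee falls short of the full surplus by $C/(\sigma_k\sqrt I)+O(I^{-3/4})$, where $C$ is an explicit function of the prior, $\sigma_0=0$, and $\sigma_k=(1+\sigma_{k-1}^2)/2$. A lottery with unevenly spaced bundles of tickets attains this bound. In a large market, a buyer who sends one bit is worth one quarter of a buyer with unrestricted messages.

## 1 Introduction

This paper asks how much revenue can be guaranteed from selling a common-value good when buyers have few messages. Du (2016) constructs an exponential price mechanism in which each of $I$ buyers has $k$ messages besides opting out. Its worst-case revenue tends to the full surplus when both $k$ and $I$ tend to infinity. We determine how far this guarantee can be improved, by any mechanism, when $k$ is given and $I$ is large.

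The problem with unrestricted messages is well understood. Bergemann, Brooks, and Morris (2016) solve it for two buyers and two values. Brooks and Du (2021) solve it for any number of buyers with a proportional auction, whose bids are real numbers and whose loss is of order $1/\sqrt I$. Brooks and Du (2024) approximate optimal mechanisms by letting the number of actions grow. At the other extreme, Brooks, Du, and Zhang (2025) show that buy-or-not orders suffice for the expected price to converge to the expected value. To our knowledge, the cost of restricting the message space has not been determined.

The answer is governed by the sequence

$$\sigma_0=0,\qquad \sigma_k=\frac{1+\sigma_{k-1}^2}{2},\tag{1}$$

which continues $\frac12,\frac58,\frac{89}{128},\dots$ and is familiar from the optimal stopping problem of Moser (1956). We prove that, to first order in a large market, *a buyer with $k$ messages besides opting out counts as $\sigma_k^2$ unrestricted buyers*. This exchange rate does not depend on the prior, and it is additive across buyers with different numbers of messages.

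Our mechanism sells bundles of lottery tickets and awards the good to a random ticket. When $k=2$ the bundles have sizes in the ratio $3:7$, and when $k=3$ they are in the ratio $39:87:151$. Payments are nonnegative and depend on the other buyers' messages. Such dependence cannot be avoided in general. If the prior has an atom at zero and each payment depends only on the payer's message, as in the exponential price mechanism, then for fixed $k$ a fixed fraction of the surplus is lost in every market.

Limited communication has been studied under independent private values by Blumrosen, Nisan, and Segal (2007). Robust finite menus for one buyer with moment information are studied by Wang (2023) and by van Eck, Kleer, and van Leeuwaarden (2026). Here there are many buyers, and their information may be correlated in any way.

We use the duality approach of Du (2016), in which the multipliers on obedience constraints are transition rates of a Markov process over messages (see also Myerson, 1997). From Brooks and Du (2021, including its working-paper versions) we borrow three ideas: proportional allocation, building individual payments from an aggregate target, and evaluating mechanisms under a product distribution that cancels the payments.

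The main new step is the impossibility result. Du reduces arbitrary multipliers to local ones by enlarging the message space, which we cannot do. We must therefore handle every Markov process on $k+1$ states. We attach to each process a score whose mean residual life is bounded, and show that (1) describes the largest variance such a score can have.

## 2 Model

**Information.** One good is sold to buyers $i=1,\dots,I$, who share a value $v$. The prior $p$ of $v$ has finite support $V\subset[0,1]$ and distribution function $F$. Its mean $\bar v$ is the full surplus. The designer knows $p$ but not the buyers' signals or their joint distribution with $v$.

**Mechanism.** Buyer $i$ chooses a message $m_i$ from a set $M_i$ with at most $k_i+1$ elements, where $k_i\ge1$. At the profile $m$ he receives the good with probability $q_i(m)\ge0$, where $\sum_i q_i(m)\le1$, and pays $P_i(m)\in\mathbb R$. His utility is $U_i(v,m)=vq_i(m)-P_i(m)$. The message $0\in M_i$ opts out: $q_i(0,m_{-i})=P_i(0,m_{-i})=0$. We impose neither symmetry nor monotonicity.

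**Equilibrium.** A *Bayes correlated equilibrium* (BCE) is a distribution $\mu$ of $(v,m)$ with marginal $p$ on $V$ such that

$$\sum_{v,m_{-i}}\mu(v,m)\big[U_i(v,m)-U_i(v,m_i',m_{-i})\big]\ge0\qquad\text{for all }i,\ m_i,\ m_i'.$$

These are exactly the outcomes of Bayes Nash equilibria under some information structure (Bergemann and Morris, 2016).

**Designer's problem.** The *guarantee* of a mechanism is its minimum expected revenue over BCE. The designer maximizes the guarantee, given $k_1,\dots,k_I$.

## 3 Main Results

Let $\zeta$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Put $J=\varphi\circ\Phi^{-1}$, with $J(0)=J(1)=0$, and define

$$C(p)=\int_0^1J(F(t))\,dt,\qquad N=\sum_{i=1}^I\sigma_{k_i}^2 .$$

Then $I/4\le N<I$, and $C(p)>0$ unless the value is certain. Throughout, constants in $O(\cdot)$ are absolute: they do not depend on $p$, $I$, or the $k_i$.

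We first define the *ticket mechanism*. Let $M_i=\{0,\dots,k_i\}$, and for $j\in M_i$ set

$$r_i(j)=\sigma_{k_i-j},\qquad x_i(j)=\sum_{l<j}\big(1-r_i(l)\big),\qquad \pi_i(j)=\big(1-r_i(j)\big)\prod_{l<j}r_i(l).\tag{2}$$

Since $r_i(k_i)=0$, $\pi_i$ is a probability distribution. Message $j$ buys $x_i(j)$ tickets. Write $S=\sum_i x_i(m_i)$ and $R=\sum_i r_i(m_i)$. The allocation is

$$q_i(m)=x_i(m_i)/S,\qquad\text{with } q_i(m)=0\text{ if }S=0.$$

For the payments, let $F^{-1}$ be the quantile function of $p$, and set

$$D(m)=\min\Big\{2,\frac{(R-1)^+}{S+1}\Big\},\qquad Z(m)=\sqrt N\,\big(1-D(m)\big),$$

$$\Psi(z)=\int_0^zF^{-1}(\Phi(y))\,dy,\qquad H(m)=\frac{\Psi(Z(m))}{\sqrt N}.$$

Let $m_1',\dots,m_I'$ be independent draws from $\pi_1,\dots,\pi_I$. Buyer $i$ pays

$$P_i(m)=\mathbb E\big[H(m_{<i},m'_{\ge i})\mid m_i'\ge m_i\big]-\mathbb E\big[H(m_{<i},m'_{\ge i})\big].\tag{3}$$

The function $H$ is nondecreasing in every message. Thus $P_i$ is zero at $m_i=0$ and nondecreasing in $m_i$. When the $k_i$ are equal, averaging (3) over all orderings of the buyers gives a symmetric mechanism, to which the same proof applies.

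**Theorem 1.** *For every finitely supported prior on $[0,1]$ and all $k_1,\dots,k_I\ge1$, the guarantee of the ticket mechanism is at least*

$$\bar v-\frac{C(p)}{\sqrt N}-O(I^{-1}).$$

Our second result shows that no mechanism has a better leading term.

**Theorem 2.** *For every finitely supported prior on $[0,1]$, any mechanism in which each buyer $i$ has at most $k_i+1$ messages, one of which opts out, has a guarantee of at most*

$$\bar v-\frac{C(p)}{\sqrt N}+O(I^{-3/4}).$$

The errors are uniform in the $k_i$. Letting all $k_i\to\infty$ therefore gives a loss of $C(p)/\sqrt I+O(I^{-3/4})$, which is the unrestricted benchmark of Brooks and Du (2021). For a nondegenerate prior and $k_i=k$, the ratio of the optimal loss to this benchmark tends to $1/\sigma_k$ as $I\to\infty$.

| Messages per buyer, $k+1$ | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Worth of a buyer, $\sigma_k^2$ | 0.25 | 0.391 | 0.483 | 0.673 | 0.807 |
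| Limiting loss ratio, $1/\sigma_k$ | 2 | 1.6 | 1.438 | 1.219 | 1.113 |

By (1), $e_k=1-\sigma_k$ satisfies $e_{k+1}=e_k-e_k^2/2$, so $e_k\sim2/k$. Hence, as $\epsilon\to0$, $(2+o(1))/\epsilon$ messages are necessary and sufficient for a limiting ratio of at most $1+\epsilon$.

## 4 Duality With a Fixed Message Space

Given rates $\alpha_i(m_i'\mid m_i)\ge0$, define the Markov generator

$$L_if(m)=\sum_{m_i'}\alpha_i(m_i'\mid m_i)\big[f(m_i',m_{-i})-f(m)\big]$$

and the virtual revenue

$$\operatorname{Rev}(v,m)=v\sum_iL_iq_i(m)+\sum_i(P_i-L_iP_i)(m).$$

Linear programming duality (Du, 2016, Section 4) shows that the guarantee of any finite mechanism equals

$$\max_{\alpha\ge0}\ \sum_vp(v)\min_m\operatorname{Rev}(v,m).\tag{4}$$

### 4.1 A Variance Bound

The sequence (1) enters through the following lemma.

**Lemma 1.** *Suppose a random variable $\xi$ takes at most $k+1$ values, and*

$$\mathbb E(\xi-y)^+\le\lambda\Pr(\xi>y)\qquad\text{for all }y\ge\min\xi.\tag{5}$$

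*Then $\operatorname{Var}\xi\le\lambda^2\sigma_k^2$ and $\mathbb E|\xi-\mathbb E\xi|^3\le7\lambda^3$.*

*Proof.* Normalize $\min\xi=0$ and let $r=\Pr(\xi>0)$. We may assume $r>0$. We prove the variance bound by induction, the case $k=0$ being trivial. The law of $\xi$ given $\xi>0$ has at most $k$ values and satisfies (5). Its mean is at most $\lambda$, by (5) at $y=0$. The law of total variance gives

$$\operatorname{Var}\xi\le r\lambda^2\sigma_{k-1}^2+r(1-r)\lambda^2=\lambda^2r(2\sigma_k-r)\le\lambda^2\sigma_k^2.$$

Integrating (5) against $dy$ and $2y\,dy$ on $[0,\infty)$ gives $\mathbb E\xi^2\le2\lambda\mathbb E\xi$ and $\mathbb E\xi^3\le3\lambda\mathbb E\xi^2$. Since $\mathbb E\xi\le\lambda$, we have $\mathbb E|\xi-\mathbb E\xi|^3\le\mathbb E\xi^3+(\mathbb E\xi)^3\le7\lambda^3$. ∎

The numbers in (2) are chosen to attain the variance bound.

**Lemma 2.** *Let $d_i=x_i-r_i$. Under $\pi_i$,*

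$$\mathbb Ed_i=0,\qquad \mathbb Ex_i=\operatorname{Var}d_i=\sigma_{k_i}^2,\qquad \operatorname{Var}x_i\le2,\qquad \mathbb E|d_i|^3\le7.$$

*Proof.* Drop the index $i$. Given $m\ge j$, the event $m>j$ has probability $r(j)$. Moreover $x(j+1)=d(j)+1$ for $j<k$, and $d(k)=x(k)$. Backward induction therefore gives $\mathbb E[d\mid m\ge j]=x(j)$. In particular,

$$\mathbb Ed=0,\qquad \mathbb E[d\mid m>j]=d(j)+1\quad(j<k).$$

It follows that $\operatorname{Var}(d\mid m\ge j)$ and $\mathbb E[r\mid m\ge j]$ both solve

$$y_j=r(j)\big(1-r(j)\big)+r(j)y_{j+1},\qquad y_k=0.$$

Since $r(j+1)^2=2r(j)-1$, the solution is $y_j=r(j)^2$. Hence $\operatorname{Var}d=\mathbb Er=\mathbb Ex=\sigma_k^2$. Next, $0\le x\le d+1$ gives $\mathbb Ex^2\le2$. Finally, $d$ is increasing and so satisfies (5) with $\lambda=1$. Lemma 1 bounds its third moment. ∎

### 4.2 Proof of Theorem 1

Take $\alpha_i(j+1\mid j)=r_i(j)/(1-r_i(j))$ for $j<k_i$, and set all other rates to zero.

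*Allocation.* Write $r_i$ for $r_i(m_i)$. Moving up one message adds $1-r_i$ tickets, which raises $q_i$ by $(1-r_i)(1-q_i)/(S+1-r_i)$. This is also true when $S=0$. Since $r_i=0$ at the top message, every profile satisfies

$$\sum_iL_iq_i(m)=\sum_i\frac{r_i(1-q_i)}{S+1-r_i}\ge\frac{(R-1)^+}{S+1}\ge D(m).\tag{6}$$

*Payments.* For a function $f$ on $M_i$, let $\bar f(j)=\mathbb E[f(m_i')\mid m_i'\ge j]$. Then $\bar f(k_i)=f(k_i)$, and for $j<k_i$,

$$\bar f(j)=\big(1-r_i(j)\big)f(j)+r_i(j)\bar f(j+1).$$

Rearranging gives $\bar f-L_i\bar f=f$. Applied to (3), this yields

$$(P_i-L_iP_i)(m)=\mathbb EH(m_{\le i},m'_{>i})-\mathbb EH(m_{<i},m'_{\ge i}).$$

The sum over $i$ telescopes to $H(m)-\mathbb EH(m')$. Together with (6),

$$\operatorname{Rev}(v,m)\ge v-\frac{vZ(m)-\Psi(Z(m))+\mathbb E\Psi(Z(m'))}{\sqrt N}.\tag{7}$$

The following estimate is proved in the Appendix.

**Lemma 3.** *For every 1-Lipschitz function $\Psi$, we have $\mathbb E\Psi(Z(m'))=\mathbb E\Psi(\zeta)+O(I^{-1/2})$.*

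Our $\Psi$ is convex and 1-Lipschitz. Let $\Psi^*(v)=\sup_z(vz-\Psi(z))$. By (4), (7), and Lemma 3, the guarantee is at least

$$\bar v-\frac{\mathbb E\Psi^*(v)+\mathbb E\Psi(\zeta)}{\sqrt N}-O(I^{-1}).$$

Realize the value as $v=F^{-1}(\Phi(\zeta))$. Then $v$ is a subgradient of $\Psi$ at $\zeta$, so $\Psi^*(v)+\Psi(\zeta)=v\zeta$. Finally,

$$\mathbb E[v\zeta]=\int_0^1\mathbb E\big[\zeta\,\mathbf 1\{\Phi(\zeta)>F(t)\}\big]\,dt=\int_0^1J(F(t))\,dt=C(p).$$

This proves the theorem. ∎

### 4.3 Proof of Theorem 2

Fix any mechanism, and rates $\alpha$ that attain (4). For every joint distribution of $(v,m)$ with $v\sim p$, the guarantee is at most $\mathbb E\operatorname{Rev}(v,m)$. We construct a distribution that makes this expectation small. It need not be a BCE.

**A score for each buyer.** Fix $\kappa\in(0,1)$ and a buyer, whose index we drop. Let $X_t$ be the Markov process with generator $L$ and $X_0=0$, and restrict attention to the messages it can reach. Define

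$$\pi(j)=\int_0^\infty e^{-t}\Pr(X_t=j)\,dt,\qquad \tilde\pi(j)=\int_0^\infty e^{-(1-\kappa)t}\Pr(X_t=j)\,dt,$$

$$u=\tilde\pi/\pi,\qquad \xi=\kappa^{-1}\log u,\qquad \lambda=-\kappa^{-1}\log(1-\kappa).$$

Both $\pi$ and $\tilde\pi$ are positive, and $\pi$ is a probability distribution. As row vectors they satisfy the resolvent equations

$$\pi-\pi L=\delta_0,\qquad(1-\kappa)\tilde\pi-\tilde\pi L=\delta_0,\tag{8}$$

where $\delta_0$ is the point mass at the opt-out message.

**Lemma 4.** *The following hold under $\pi$.*

*(i) If $\min u\le c<\max u$, then $\mathbb E[u\mid u>c]\le c/(1-\kappa)$. Consequently $\xi$ satisfies (5).*

*(ii) If $c>0$, $f\ge0$, and $f(0)=0$, then*

$$\mathbb E\big[\min(u,c)\,Lf\big]\le\mathbb E\big[\big(\min(u,c)-\kappa u\mathbf 1\{u\le c\}\big)f\big].$$

*Proof.* Let $L^*h(j)=\pi(j)^{-1}\sum_l\pi(l)h(l)L(l,j)$, so that $\mathbb E[h\,Lf]=\mathbb E[f\,L^*h]$. Taking $f=1$ gives $\mathbb E[L^*h]=0$. By (8),

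$$L^*1(j)=1,\qquad L^*u(j)=(1-\kappa)u(j)\qquad\text{for }j\ne0.\tag{9}$$

The off-diagonal entries of $L^*$ are nonnegative, which gives a comparison rule:

$$h\ge h'\ \text{ and }\ h(j)=h'(j)\quad\Longrightarrow\quad L^*h(j)\ge L^*h'(j).\tag{10}$$

(i) If some $j\neq0$ minimized $u$, comparing $u$ with the constant $u(j)$ would give $(1-\kappa)u(j)\ge u(j)$, which is false. So $u(0)=\min u\le c$.

Now take $h=(u-c)^+$. Where $u(j)\le c$, comparison with zero gives $L^*h(j)\ge0$. Where $u(j)>c$ we have $j\neq0$, and comparison with $u-c$ gives $L^*h(j)\ge(1-\kappa)u(j)-c$. Hence

$$0=\mathbb E[L^*h]\ge\mathbb E\big[\big((1-\kappa)u-c\big)\mathbf 1\{u>c\}\big].$$

This is the first claim. With $c=e^{\kappa y}$, Jensen's inequality gives $\mathbb E[\xi\mid\xi>y]\le y+\lambda$, which is (5).

(ii) At $j\ne0$, compare $\min(u,c)$ with $u$ if $u(j)\le c$, and with $c$ otherwise. By (9) and (10), $L^*\min(u,c)(j)$ is at most $(1-\kappa)u(j)$ in the first case and at most $c$ in the second. Multiply by $\pi(j)f(j)$ and sum over $j$. ∎

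**Coupling the value with the messages.** Draw the messages $m_i$ independently from the distributions $\pi_i$ just defined. Independently, draw a nondegenerate normal variable $\eta$ and an exponential variable $\mathcal E$ with mean one. Set

$$Y=\sum_i\xi_i(m_i)+\eta+\mathcal E/\kappa.$$

Let $G$ be the distribution function of $Y$ and $g$ its density, which is continuous and positive. Put $g(\pm\infty)=0$.

**Proposition 1.** *The guarantee of the mechanism is at most*

$$\bar v-\int_0^1g\big(G^{-1}(F(t))\big)\,dt.$$

*Proof.* Let $v=F^{-1}(G(Y))$, which has law $p$. By independence of the messages and (8),

$$\mathbb E[P_i-L_iP_i]=\mathbb E\,P_i(0,m_{-i})=0.$$

Writing $y_t=G^{-1}(F(t))$, we have $v=\int_0^1\mathbf 1\{Y>y_t\}\,dt$. Therefore

$$\mathbb E\operatorname{Rev}(v,m)=\int_0^1\sum_i\mathbb E\big[\mathbf 1\{Y>y_t\}\,L_iq_i\big]\,dt.$$

Since $\int_0^1\Pr(Y>y_t)\,dt=\bar v$, it suffices to show that

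$$\sum_i\mathbb E\big[\mathbf 1\{Y>y\}\,L_iq_i\big]\le\Pr(Y>y)-g(y)\qquad\text{for all }y\in[-\infty,\infty].\tag{11}$$

For $y=\infty$ both sides vanish. For $y=-\infty$, the left side equals $\sum_i\mathbb Eq_i\le1$ by (8). For finite $y$, let

$$Q=e^{\kappa(\eta-y)}\prod_iu_i(m_i).$$

Because $\mathcal E$ is exponential,

$$\Pr(Y>y\mid m,\eta)=\min(Q,1),\qquad g(y)=\kappa\,\mathbb E\big[Q\,\mathbf 1\{Q\le1\}\big].$$

Given $(m_{-i},\eta)$, we can write $Q=u_i(m_i)/c$ for a constant $c>0$. Lemma 4(ii) with $f=q_i(\cdot,m_{-i})$ gives

$$\mathbb E\big[\mathbf 1\{Y>y\}\,L_iq_i\big]\le\mathbb E\Big[\big(\min(Q,1)-\kappa Q\,\mathbf 1\{Q\le1\}\big)\,q_i\Big].$$

The factor multiplying $q_i$ is nonnegative and is the same for all buyers. Summing over $i$ and using $\sum_iq_i\le1$ proves (11). ∎

By Lemmas 1 and 4(i), $\operatorname{Var}\xi_i\le\lambda^2\sigma_{k_i}^2$ whatever the rates are. We use $\eta$ to raise the total variance to this bound and to smooth the distribution. The resulting estimate is proved in the Appendix.

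**Lemma 5.** *Let $\kappa=\frac12I^{-1/4}$. The mean and variance of $\eta$ can be chosen so that, uniformly in $y$,*

$$g(y)=\frac{J(G(y))}{\sqrt N}+O(I^{-3/4}).$$

Substituting into Proposition 1 bounds the guarantee by $\bar v-C(p)/\sqrt N+O(I^{-3/4})$. This proves the theorem. ∎

#### 4.3.1 Intuition on Theorem 2

Think of a buyer's process as a clock that is read at an independent exponential time $T$ with mean one. Then $\pi$ is the law of the reading $X_T$, and $u(j)=\mathbb E[e^{\kappa T}\mid X_T=j]$. For small $\kappa$, the score $\xi$ is close to the best estimate of $T$ from the reading.

Proposition 1 bounds the designer's loss from below by the density of the aggregate score, so she wants scores to be as dispersed as possible. A perfect clock reveals $T$ and gives variance one. A clock with $k+1$ states gives at most $\sigma_k^2$. By Lemma 2, the best such clock moves forward one step at a time, at rates that decrease along the way. Thus local multipliers are asymptotically optimal even when the message space cannot be enlarged.

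## 5 Extensions

### 5.1 A Total Communication Budget

Suppose the designer can choose the number of buyers but can receive only $b$ bits in total. To first order, she should ask $b$ buyers for one bit each.

**Corollary 1.** *For an integer $b\ge1$, the supremum of the guarantee over all $I$ and all mechanisms with $\prod_i|M_i|\le2^b$ is*

$$\bar v-\frac{2C(p)}{\sqrt b}+O(b^{-3/4}).$$

*Proof.* For the lower bound, apply Theorem 1 with $I=b$ and $k_i=1$.

For the upper bound, we first check that $4\sigma_k^2\le\log_2(k+1)$. This is an equality at $k=1$ and is immediate for $k\ge15$. For $k=2,3,4,6,10,14$, the left side is below $1.57,\ 1.94,\ 2.21,\ 2.57,\ 2.97,\ 3.19$, respectively. These values cover all remaining $k$, since both sides are increasing.

Discard buyers who can only opt out, and put $k_i=|M_i|-1$. Then $4N\le b$. Now add idle buyers with $k_i=1$, who never receive or pay anything, until $b\le4N<b+1$. The guarantee is unchanged and $I\ge b/4$, so Theorem 2 gives the result. ∎

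### 5.2 An Unknown Prior

**Corollary 2.** *Replace $\Psi$ in the ticket mechanism by $\Psi(z)=z^+$. The resulting mechanism does not depend on the prior, and it guarantees $\bar v-1/\sqrt{2\pi N}-O(I^{-1})$ for every finitely supported prior on $[0,1]$. No smaller leading term holds for all such priors, even if the designer knows the prior.*

*Proof.* Inequality (7) still holds. We have $vz\le z^+$ for $v\in[0,1]$, and $\mathbb E\zeta^+=1/\sqrt{2\pi}$, so Lemma 3 gives the guarantee. For the last claim, apply Theorem 2 to the prior with equal mass on $0$ and $1$, for which $C(p)=1/\sqrt{2\pi}$. ∎

### 5.3 Payments That Ignore Other Buyers

The next result explains why tuning the exponential price mechanism cannot deliver Theorem 1.

**Proposition 2.** *Suppose $\beta=\Pr(v>0)\in(0,1)$. If $k_i\le k$ and $P_i$ depends only on $m_i$ for every $i$, then the guarantee is at most $\beta^{1/k}\bar v$, whatever the number of buyers.*

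*Proof.* Use the notation of Section 4.3 with $1-\kappa=\beta^{1/k}$. By Lemma 4(i), consecutive distinct values of $u_i$ have ratio at most $\beta^{-1/k}$. Hence $\beta\max u_i\le\min u_i\le\mathbb Eu_i$. It follows that

$$\pi_i^+=\frac{\pi_iu_i}{\mathbb Eu_i}\qquad\text{and}\qquad\pi_i^0=\frac{\pi_i-\beta\pi_i^+}{1-\beta}$$

are probability distributions. Given $v$, draw messages independently from the $\pi_i^+$ if $v>0$, and from the $\pi_i^0$ if $v=0$. Each $m_i$ has marginal law $\pi_i$, so $\mathbb E[P_i-L_iP_i]=0$ by (8). By (9), $\mathbb E[vL_iq_i]=(1-\kappa)\mathbb E[vq_i]$. Therefore $\mathbb E\operatorname{Rev}(v,m)\le\beta^{1/k}\bar v$. ∎

## 6 Conclusion

For a nondegenerate prior, limiting each buyer to $k$ messages besides opting out multiplies the optimal worst-case loss in a large market by $1/\sigma_k$. The ticket mechanism attains this factor, and no simultaneous mechanism improves on it. These results are asymptotic in the number of buyers. They leave open the exact optimum for fixed $I$ and $k$, and the possible gains from letting buyers move sequentially.

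## Appendix: Proofs for Section 4

We use a standard form of the central limit theorem (Chen, Goldstein, and Shao, 2011, Chapter 3). Let $W_1,\dots,W_I$ be independent with mean zero and total variance $s^2>0$, and let $f$ be $\ell$-Lipschitz. Then

$$\Big|\mathbb Ef\Big(\sum_iW_i\Big)-\mathbb Ef(s\zeta)\Big|\le\frac{3\ell}{s^2}\sum_i\mathbb E|W_i|^3.\tag{12}$$

*Proof of Lemma 3.* Evaluate all quantities at $m'$. Let $A=S-R+2$ and $\chi(y)=\max\{-1,\min\{1,y\}\}$, so that $1-D=\chi(A/(S+1))$. By Lemma 2,

$$\mathbb ES=N,\qquad\operatorname{Var}S\le2I,\qquad\mathbb EA^2=N+4.$$

On the event $S\ge N/2$,

$$\Big|\chi\Big(\frac A{S+1}\Big)-\chi\Big(\frac AN\Big)\Big|\le\frac{2|A|\,|S+1-N|}{N^2}.$$

The complementary event has probability at most $8I/N^2$ by Chebyshev's inequality, and there the left side is at most $2$. Also $|\chi(y)-y|\le y^2$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\Big|1-D-\frac{S-R}N\Big|\le\frac{2\sqrt{(N+4)(2I+1)}+16I+N+4}{N^2}+\frac2N=O(I^{-1}).$$

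Thus $\mathbb E\big|Z-\sum_id_i/\sqrt N\big|=O(I^{-1/2})$. The lemma follows from (12) and Lemma 2, with $W_i=d_i/\sqrt N$. ∎

*Proof of Lemma 5.* Since $\kappa\le\frac12$, we have $1\le\lambda\le1+\kappa$. Take independent centered normal variables $\eta_0,\dots,\eta_I$, independent of $(m,\mathcal E)$, with

$$\operatorname{Var}\eta_0=\kappa N,\qquad\operatorname{Var}\eta_i=\lambda^2\sigma_{k_i}^2-\operatorname{Var}\xi_i\ge0\quad(i\ge1).$$

Choose $\eta=\sum_{i=0}^I\eta_i-\sum_{i=1}^I\mathbb E\xi_i-1/\kappa$. Then

$$Y=W+\eta_0+\frac{\mathcal E-1}\kappa,\qquad W=\sum_{i=1}^I(\xi_i-\mathbb E\xi_i+\eta_i).$$

The variance of $W$ is $\lambda^2N\ge I/4$. By Lemma 1, its summands have third absolute moments $O(1)$. So by (12), replacing $W$ with a centered normal variable of the same variance changes the expectation of an $\ell$-Lipschitz function by $O(\ell)$.

After integrating out $\eta_0$ and $\mathcal E$, the quantities $G(y)$ and $g(y)$ are expectations of functions of $W$ with Lipschitz constants $O((\kappa N)^{-1/2})$ and $O((\kappa N)^{-1})$. The replacement therefore changes them by $O(I^{-3/8})$ and $O(I^{-3/4})$.

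After the replacement, $W+\eta_0$ is normal with variance $s^2=(\lambda^2+\kappa)N$. The remaining term $(\mathcal E-1)/\kappa$ has mean zero and variance $\kappa^{-2}$. By Taylor's theorem, dropping it changes the distribution function by $O(\kappa^{-2}s^{-2})=O(I^{-1/2})$ and the density by $O(\kappa^{-2}s^{-3})=O(I^{-1})$. Hence, uniformly in $y$,

$$G(y)=\Phi(y/s)+O(I^{-3/8}),\qquad g(y)=\frac{J(\Phi(y/s))}s+O(I^{-3/4}).$$

The derivative $J'=-\Phi^{-1}$ lies in $L^3[0,1]$, so Hölder's inequality gives $|J(a)-J(a')|=O(|a-a'|^{2/3})$. Therefore $J(\Phi(y/s))=J(G(y))+O(I^{-1/4})$. Since $1/s=(1+O(I^{-1/4}))/\sqrt N$, the lemma follows. ∎
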